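# ON THE NUMBER OF STEPS OF A CUBE SEARCH FOLLOWED BY A LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ivanov's method of convex minimization, in the version that takes the best point on the boundary of a cube of fixed size and then searches exactly along the ray through it. Let $\rho$ be the ratio of the diameter of the initial sublevel set to the radius of the cube. In fixed dimension $n\ge2$, for large $\rho$ and $\varepsilon\le1/2$, the worst-case number of steps until the relative error is at most $\varepsilon$, or the cube contains a minimizer, has the exact order $\rho\min\{\ln(1/\varepsilon),\rho^{n/2}\}^{1-2/n}$. The same holds for the Euclidean ball. The lower bounds use nonsmooth functions.

Let $\Delta$ be a convex function on $\mathbb R^n$, $n\ge2$, let $\|\cdot\|$ be a norm, and let $\delta>0$. Given $P_k$, choose a point $P_k''$ at which $\Delta$ is least on the surface $\|P-P_k\|=\delta$. Then choose a point $P_{k+1}$ at which $\Delta$ is least on the ray

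$$P=P_k+t(P_k''-P_k),\qquad t\ge0. \tag{1}$$

For the maximum norm this is method X of V. V. Ivanov (¹), with the search of the boundary of the cube carried to the end. Ivanov also allows that search to stop at the first sufficient decrease. We do not treat this variant.

Suppose that the set $\{\Delta\le\Delta(P_1)\}$ has diameter at most $\rho\delta$, and put $g_k=\Delta(P_k)-\min\Delta$. Call $P_k$ *unfinished* if $g_k>\varepsilon g_1$ and the ball $\|P-P_k\|\le\delta$ contains no minimizer. Let $N(\rho,\varepsilon)$ be the largest $N$ for which $P_1,\dots,P_N$ can all be unfinished, over all such functions and all choices among ties. By scaling, it does not depend on $\delta$.

The convexity inequality (5) of (¹) gives $g_{k+1}\le(1-1/\rho)g_k$ at an unfinished point, so $N\le1+\rho\ln(1/\varepsilon)$. A packing argument gives $N\le(2\rho+1)^n$. We determine how far these estimates can be improved.

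**Theorem 1.** *Let the norm be the maximum norm or the Euclidean norm. There are positive $c,C,\rho_0$, depending only on $n$, such that for $\rho\ge\rho_0$ and $0\le\varepsilon\le1/2$*

$$c\,\rho M^{1-2/n}\le N(\rho,\varepsilon)\le C\rho M^{1-2/n},\qquad M=\min\{\ln(1/\varepsilon),\ \rho^{n/2}\}. \tag{2}$$

*The upper estimate holds for every norm.*

Thus, for fixed $n\ge3$, the logarithm enters with the exact exponent $1-2/n$. The number of steps needed to bring a minimizer into the cube has the exact order $\rho^{n/2}$.

Minimization over a cube is also the basis of the Boxstep method (²). The geometric rate above reappears in recent work on ball oracles and ball-proximal methods (³⁻⁵). Without the line search, the Euclidean method terminates in $O(\rho^2)$ steps in every dimension (⁴), and in $O(\rho)$ steps in fixed dimension (⁶). Theorem 1 shows that adding an exact line search raises the latter order from $\rho$ to $\rho^{n/2}$. I know of no earlier lower bound of this kind for the process (1).

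Our upper estimate uses a monotone measure of the sublevel sets, as in Manselli and Pucci (⁷), and passes to a parallel body, as in Dudley (⁸). For the lower estimate we prescribe a trajectory and then fit a convex function to it. Bolte and Pauwels (⁹) used this approach to show that the iterates of exact line search need not converge.

**1. The upper estimate.** Choose a Euclidean norm with $\|x\|\le|x|\le\alpha\|x\|$. We have $\alpha=1$ for the ball and $\alpha=\sqrt n$ for the cube. By John's theorem, we may take $\alpha\le\sqrt n$ for any norm. We identify linear forms with vectors. A form $u$ is *norming* for $v$ if $\|u\|_*=1$ and $u(v)=\|v\|$.

**Theorem 2.** *For every norm, $N(\rho,0)\le4\pi\alpha(8\alpha\rho)^{n/2}$. For $0<\varepsilon\le1/2$,*

$$N(\rho,\varepsilon)\le I+600\,\alpha\rho\,I^{1-2/n},\qquad I=\lceil\log_2(1/\varepsilon)\rceil .$$

**Proof.** Let $P_k$ and $P_{k+1}$ be unfinished, and put $v=(P_k''-P_k)/\delta$. The point $P_k''$ minimizes $\Delta$ on the whole ball and is not a global minimizer. Hence $\Delta$ has there a subgradient $-\lambda u$, with $\lambda>0$ and $u$ norming for $v$. The subgradient inequality at $P_k$ gives $\lambda\delta\le\Delta(P_k)-\Delta(P_k'')$.

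At $P_{k+1}$ there is a subgradient $-w\ne0$ with $w(v)=0$. Applying the two subgradient inequalities at a point $z$ with $\Delta(z)\le\Delta(P_{k+1})$, we obtain

$$u(z-P_k)\ge\delta\,\frac{\Delta(P_k)-\Delta(z)}{g_k-g_{k+1}},\qquad w(z-P_k)\ge0. \tag{3}$$

Put $R=\alpha\rho\delta$, and let $B$ be the Euclidean unit ball. For a nonempty sublevel set $S\subset\{\Delta\le\Delta(P_1)\}$ define $V(S)=\operatorname{vol}(S+RB)/\operatorname{vol}(RB)$. Then $1\le V(S)\le2^n$.

Suppose that $P_k\in S$, that $S'\subset\{\Delta\le\Delta(P_{k+1})\}$ is another such set, and that $u(z-P_k)\ge h>0$ on $S'$. We claim that

$$V(S)-V(S')\ge\frac1{4\pi\alpha}\Bigl(\frac h{2R}\Bigr)^{n/2}. \tag{4}$$

We have $|u|\le1$, $|v|\le\alpha$, $u(v)=1$ and $w(v)=0$. So the angle between $u$ and $w$ has sine at least $1/\alpha$. The unit vectors $\nu$ in the directions $u/|u|+tw/|w|$, $0\le t\le1$, therefore fill an arc of length at least $1/(2\alpha)$. Each satisfies $\nu(z-P_k)\ge h/2$ on $S'$.

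Consider those $\xi\in RB$ whose projection on the plane of $u,w$ is $r\nu$, with $\nu$ on this arc and $r>R-h/2$. For each of them, $P_k-\xi$ belongs to $S+RB$ but not to $S'+RB$. The fraction of $RB$ on which a plane projection has length greater than $r$ equals $(1-r^2/R^2)^{n/2}$. Since $h\le R$, this proves (4).

Apply (4) to the sublevel sets through $P_k$ and $P_{k+1}$, with $h=\delta$, and sum over $k<N$. This gives the first assertion.

For the second, let $m_i$, $0\le i<I$, be the number of $k\le N$ with $2^{-i-1}<g_k/g_1\le2^{-i}$. If $m_i\ge2$, two consecutive indices in this group satisfy

$$g_k-g_{k+1}\le2^{-i-1}g_1/(m_i-1).$$

Take for $S$ and $S'$ the sublevel sets with errors $2^{-i}g_1$ and $2^{-i-2}g_1$. By (3), we may use $h=\delta(m_i-1)/2$. Summing (4) separately over even and odd $i$ gives

$$\sum_i(m_i-1)_+^{n/2}\le8\pi\alpha(16\alpha\rho)^{n/2}.$$

Hölder's inequality and $(8\pi\alpha)^{2/n}\le36$ complete the proof. ∎

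**2. Functions with a prescribed trajectory.** The lower estimate rests on the following result, proved in parts 2–4.

**Theorem 3.** *Let $n\ge3$, and let the norm be the maximum norm or the Euclidean norm. There is $c_n>0$ with the following property. For every integer $1\le K\le c_n\rho$ there are a convex function $\Delta$ and a point $P_1$, with sublevel set of diameter at most $\rho\delta$, for which the first*

$$N\ge K(c_n\rho/K)^{n/2}$$

*iterates are uniquely determined, lie farther than $\delta$ from every minimizer, and satisfy $g_k\ge e^{-(k-1)/K}g_1$. For the Euclidean norm one may take $c_n=c/n$, with an absolute constant $c$.*

We shall construct trajectories in a hyperplane. The remaining dimension is used to force each line search to stop at the prescribed point.

Let $H$ be a hyperplane through the origin. Let $x_1,\dots,x_{N+1}\in H$ satisfy $\|x_k\|\le R$ and $\|x_{k+1}-x_k\|>\delta$. Put

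$$v_k=\frac{x_{k+1}-x_k}{\|x_{k+1}-x_k\|},\qquad y_k=x_k+\delta v_k,$$

and let $u_k$ be norming for $v_k$. Choose a *clock* $\tau_k$, with $\tau_1=0$ and increments $\tau_{k+1}-\tau_k\in\{\frac12,1\}$. Define

$$T_k(z)=\tau_k+(\tau_{k+1}-\tau_k)\,u_k(z-x_k)/\delta .$$

Fix $K\ge1$. Call an ordered pair $(k,j)$ *far* if

$$u_k(x_j-x_k)\ge5K\delta-(k-j)_+\,\delta/2, \tag{5}$$

and *near* if

$$|j-k|\ge2,\qquad T_k(x_j)\ge\tau_j,\qquad T_k(y_j)\ge\tau_{j+1}. \tag{6}$$

**Lemma.** *Suppose that:*

*(a) every pair of distinct indices $k,j\le N$ is far or near;*

*(b) $u_k(-x_k)\ge5K\delta$ for $k\le N$;*

*(c) for each $k\le N$ there is $z_k\notin H$ such that the vectors $v_k+tz_k$ have norming forms tending to $u_k$ as $t\to0$.*

*Then there are a Lipschitz convex function $\Delta$ and a point $P_1$, with sublevel set of diameter at most $3R$, for which $P_1,\dots,P_N$ are uniquely determined, lie farther than $\delta$ from every minimizer, and satisfy $g_k=e^{-\tau_k/K}$.*

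**Proof.** Put $F_k=e^{-\tau_k/K}$. Let $S_k$ be the affine function that agrees with $e^{-\tau/K}$ at $\tau_k$ and $\tau_{k+1}$. It is decreasing, lies strictly below $e^{-\tau/K}$ outside $[\tau_k,\tau_{k+1}]$, and is negative for $\tau\ge\tau_k+2K$. We claim that $U_k^0=S_k\circ T_k$ satisfies

$$U_k^0(x_j)<F_j,\quad U_k^0(y_j)<F_{j+1}\quad(j\ne k),\qquad U_k^0(x_{k-1})<F_k,\qquad U_k^0(0)<0. \tag{7}$$

For near pairs this follows from (6). For a far pair with $j>k$, we have $T_k\ge\tau_k+2K$ at both $x_j$ and $y_j$. For a far pair with $j<k$, we have $T_k>\tau_{j+1}$ at both points, so $U_k^0<F_{j+1}$ there. Adjacent pairs are necessarily far, which gives the third inequality. The last follows from (b).

Write $H=\ker\zeta$, take a small $\eta>0$, and put $\zeta_k=\eta^{N+2-k}$. Move $x_1$ by $O(\eta)$, and add to each step a multiple of $z_k$ of size $O(\eta)$, so that the new points satisfy $\zeta(\tilde x_k)=-\zeta_k$. Define $\tilde y_k$ from these points as before. By (c), choose corresponding norming forms $\tilde u_k\to u_k$.

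With $F_k'=F_{k+1}+2\sqrt\eta$, set

$$U_k(z)=F_k'+\frac{F_k-F_k'}{\delta}\Bigl[\eta\|z-\tilde y_k\|-(1-\eta)\tilde u_k(z-\tilde y_k)\Bigr],$$

$$W_k(z)=F_{k+1}+\sqrt\eta\,\bigl(1+\zeta(z)/\zeta_{k+1}\bigr),$$

$$\Delta(z)=\max\bigl\{0,\ 5\|z\|/R-6,\ U_k(z),\ W_k(z):\ k\le N\bigr\}.$$

We have $U_k(\tilde x_k)=F_k$ and $U_k(\tilde y_k)=F_k'$. Also $U_k\to U_k^0$ as $\eta\to0$, so the strict inequalities (7) persist for small $\eta$.

The function $W_k$ is at most $F_{k+1}+\sqrt\eta$ at $\tilde x_j,\tilde y_j$ for $j\le k$, and equals $F_{k+1}$ at $\tilde x_{k+1}$. At $\tilde y_{k+1}$ and all later points it tends to $-\infty$ as $\eta\to0$. Consequently

$$\Delta(\tilde x_k)=F_k,\qquad\Delta(\tilde y_k)=F_k' .$$

At a point of size $O(\eta^{1/4})$ with $\zeta=-\eta^{1/4}$, all entries of the maximum other than $0$ are negative. Hence $\min\Delta=0$. The set $\{\Delta\le1\}$ lies in the ball $\|z\|\le1.4R$.

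On the ball of radius $\delta$ about $\tilde x_k$ we have $\tilde u_k(z-\tilde y_k)\le0$. Thus $\Delta\ge U_k>F_k'>0$ on this ball, except at $\tilde y_k$. The ball therefore contains no minimizer, and $\tilde y_k$ is its unique best point.

Let $k<N$. Along the ray through $\tilde y_k$, the function $W_k$ strictly decreases and reaches $F_{k+1}$ at $\tilde x_{k+1}$. Beyond $\tilde x_{k+1}$, the convex function $U_{k+1}$ exceeds $F_{k+1}$, since $U_{k+1}(\tilde x_k)<F_{k+1}=U_{k+1}(\tilde x_{k+1})$. So the line search ends exactly at $\tilde x_{k+1}$, and we may take $P_1=\tilde x_1$. ∎

In what follows, $\mu^2=K\delta$. We rescale so that $\delta=3R/\rho$.

**3. The Euclidean ball.** Here $H=\mathbb R^{n-1}$ and $R=1$. Put $s=10\mu$, and assume that $s\sqrt n$ is below a small absolute constant.

We need unit vectors $p_1,p_2,\ldots\in H$ and an integer $Z\ge160$ such that

$$|p_{b+1}-p_b|\le1.1s,\qquad p_{b+Z}=\pm p_b,\qquad|p_b\pm p_{b'}|\ge s\quad(b\not\equiv b'\bmod Z),$$

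with $Z\ge(c/(s\sqrt n))^{n-2}$.

For $n=3$ take $p_b=(\cos(\pi b/Z),\sin(\pi b/Z))$, with $Z$ as large as the last condition permits. For $n\ge4$ follow a Hamiltonian cycle of the grid $s\{0,\dots,q-1\}^{n-2}$, where $q$ is the largest even integer with $(q-1)s\sqrt{n-2}\le0.4$. Lift the grid to the sphere by $a\mapsto(a,\sqrt{1-|a|^2})$.

Put $\omega=20\mu^2/Z$. Divide the indices into consecutive blocks, numbered by $b\le Z/(400\mu^2)$, and let $b(k)$ be the block of $k$. Set $x_k=(-1)^kr_kp_{b(k)}$, with the following radii.

- An odd block has one index, with radius $1-\omega b$.
- An even block has $K$ indices, with radii $1-\omega b-7\mu^2-i\delta$, $i=1,\dots,K$.

All radii lie in $[0.9,1]$, and

$$N\ge KZ/(1000\mu^2)\ge K(c'/(n\mu^2))^{n/2}$$

with an absolute constant $c'$. The clock increment is $\frac12$ on a step leaving a block, and $1$ otherwise. We take $u_k=v_k$.

Fix $k$ and $j$, and choose the signs of the unit vectors so that

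$$x_k=-r_kp,\qquad x_{k+1}=r_{k+1}p',\qquad x_j=-r_jp''.$$

Then $|p-p'|\le1.1s$ and $0.9\le u_k(p)\le1$. Conditions (b) and (c) are immediate. Direct calculation gives

$$u_k(x_j-x_k)=(r_k-r_j)u_k(p)+r_j\,\frac{r_k|p-p''|^2+r_{k+1}\bigl(|p'-p''|^2-|p'-p|^2\bigr)}{2|x_{k+1}-x_k|}. \tag{8}$$

For $j<k$ we have $b(k)-b(j)\le2+2(k-j)/K$. Hence, for all $j$,

$$r_k-r_j\ge-9\mu^2-(k-j)_+\delta/4. \tag{9}$$

There are four cases.

*(i) $p''\notin\{p,p'\}$.* The numerator in (8) is at least $0.69s^2$, so the second term is at least $15\mu^2$. By (9), the pair is far.

*(ii) $p''\in\{p,p'\}$ and $b(j)\notin\{b(k),b(k+1)\}$.* Then $|b(j)-b(k)|\ge Z-1$. The numerator is $0$ or $(r_k-r_{k+1})|p-p'|^2$, so the second term is at least $-\mu^2$. If $j>k$, then $r_k-r_j\ge11\mu^2$. If $j<k$, then $k-j\ge78K$ and we use (9). In both cases the pair is far.

*(iii) $p''=p'$ and $b(j)=b(k+1)\ne b(k)$.* This block contains the two distinct indices $j$ and $k+1$, so it is even and $b(k)$ is odd. Thus $r_k-r_j\ge7\mu^2$, the second term is nonnegative, and the pair is far.

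*(iv) $p''=p$ and $b(j)=b(k)$.* Then $j-k$ is even. If $k$ is not last in its block, then $u_k=p$, so $T_k(x_j)=\tau_j$ and

$$T_k(y_j)=\tau_j+\langle p,v_j\rangle\ge\tau_{j+1}.$$

If $k$ is last, then $j<k$ and $v_j=p$, so

$$T_k(x_j)\ge\tau_k-\tfrac12(k-j)\ge\tau_j,\qquad T_k(y_j)\ge\tau_k-\tfrac12(k-j-1)\ge\tau_{j+1}.$$

The pair is near.

Since $\mu^2=3K/\rho$, the lemma proves Theorem 3 for the ball.

**4. The cube.** A vertex direction of the cube cannot be tilted to steer the trajectory. We therefore use a hyperplane that narrowly misses the main diagonal. Oscillation along the diagonal then produces a slow drift in one direction. Occasional steps in the directions of points on edges of the cube move the trajectory to a new drift line.

Put $d=n-2$. Constants $L$ (large), $\gamma$ (small) and $A$ (large) are chosen in this order, depending only on $n$. Then $\mu$ is taken sufficiently small. Constants implicit in $O(\cdot)$ do not depend on $A$, $\mu$ or $K$. Set

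$$\kappa=\mu/K,\qquad s=A\mu,\qquad q=\lfloor1/(20ds)\rfloor,\qquad Z=q^{d-1},\qquad\omega=A\mu^2\kappa/Z .$$

Thus $\delta=\mu\kappa$, $\kappa\le\mu$ and $\omega\le\delta/8$. We take $N=\lfloor1/\omega\rfloor$, which is at least a positive constant times $K\mu^{-n}$.

*Directions.* Write $x=(\xi_0,\dots,\xi_{d+1})$, and let

$$H=\{\xi_0+\dots+\xi_d=(d+1-\kappa)\xi_{d+1}\}.$$

We describe points of $H$ by their first $d+1$ coordinates, and write $\mathbf 1=(1,\dots,1)$ in these coordinates.

Let $\bar u=\sum_{j\le d}\bar u_j\xi_j$ have nonnegative coefficients with sum $1$, the least being $\bar u_i$. On $H$, the form $\bar u/(1-\kappa\bar u_i)$ agrees with

$$u=\frac{\sum_{j\le d}(\bar u_j-\bar u_i)\xi_j+(d+1-\kappa)\bar u_i\,\xi_{d+1}}{1-\kappa\bar u_i}. \tag{10}$$

The coefficients of $u$ are nonnegative and have sum $1$. It is norming for $\mathbf 1-\kappa e_i$. If $\bar u_i=0$, it is norming for every $\mathbf 1-te_i$ with $\kappa\le t\le\frac12$.

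It stays norming when the $i$-th coordinate of any of these vectors is changed slightly in $\mathbb R^n$. The $i$-th coordinate vector of $\mathbb R^n$ is not in $H$, so condition (c) will hold.

*Two surfaces.* Define $a(x)\in\mathbb R^d$ by $a_l=\xi_l-\xi_0$. Put

$$\chi(a)=\sum_la_l-(d+1),\qquad\beta_2=a_2-\tfrac12a_1,\qquad\beta_l=a_l-a_{l-1}\quad(l\ge3),$$

$$Q_l(a)=\sum_{i\ne l}a_i^2\quad(l\ge1),\qquad Q_0(a)=Q_1(a)+\Bigl(\sum_la_l\Bigr)^2 .$$

The form $Q_0$ is positive definite. Let $\varphi=\max(\varphi_0,\dots,\varphi_d)$, where

$$\varphi_0=\gamma(Q_1+\chi^2),\qquad\varphi_1=\frac{2\chi}{3d}+\gamma Q_1,\qquad\varphi_l=\frac{\beta_l-\frac12}{d}+\gamma Q_l\quad(l\ge2).$$

Let $h$ and $h'$ be the forms with coefficients $(1,2,3,\dots,3)/(3d)$ and $(2,1,3,\dots,3)/(3d)$. Write $a^k=a(x_k)$ and $\chi_k=\chi(a^k)$. The points will be alternately *upper* and *lower*, satisfying respectively

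$$h'(x_k)=L-\gamma|a^k|^2-\omega k,\qquad h(x_k)=-L+\varphi(a^k)+\omega k. \tag{11}$$

*A counter.* For $r\ge0$ let $b_1(r),\dots,b_{d-1}(r)$ be the base-$q$ digits of $r\bmod Z$, lowest first. Put $b_d(r)=-\sum_{i<d}b_i(r)$, and define

$$b^l(r)=\bigl(b_1(r+1),\dots,b_{l-1}(r+1),b_l(r),\dots,b_d(r)\bigr).$$

In particular $b^1=b$. Even with its $l$-th coordinate deleted, $b^l(r)$ determines $r\bmod Z$. Indeed, the first $l-1$ digits of $r+1$ determine those of $r$, and the missing coordinate is recovered from $\sum_ib_i(r)=0$.

Let $X_1=(2,1,\dots,1)\in\mathbb R^d$, and obtain $X_l$ by replacing its first $l-1$ coordinates with zeros.

*The trajectory.* Start from the upper point with $a=0$. The trajectory consists of rounds $r=0,1,\dots$, each beginning at an upper point.

Within a round, a lower point has *type* $0$ as long as $\chi<0$. The first lower point with $\chi\ge0$ has type $1$, and the next ones have types $2,\dots,d$. The step from the point of type $d$ ends the round. The steps are as follows.

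- From an upper point, the step is $-t_k(\mathbf 1-\kappa e_1)$. It increases $a_1$ by $\kappa t_k$.
- From a point of type $0$, the step is $t_k(\mathbf 1-\kappa e_0)$. It increases every $a_l$ by $\kappa t_k$.
- From a point of type $l\ge1$, the step is $t_k\mathbf 1-m_ke_l$. The number $m_k$ is chosen to make $a_l$ equal to $s\,b_l(r+1)$.

In each case $t_k$ is chosen so that the new point satisfies (11). The part of a round up to and including its point of type $1$ is called its *sweep*.

We check inductively that the construction is possible and that round $r$ starts at $a=s\,b(r)+O(\kappa)$.

During the sweep the coordinates of $a$ only increase, and the sweep ends when $\chi$ reaches zero. So $a$ is bounded independently of $L$, and $x_k=\pm L\mathbf 1$ up to an error bounded independently of $L$. The intermediate value theorem supplies $t_k\in[L,3L]$.

Let $t^+$ and $t^-$ be the sums of the $t_k$ over the steps made so far in the sweep from upper and lower points, respectively. The change of $a$ is $\kappa t^+e_1+\kappa t^-(1,\dots,1)$, so $\kappa t^-=O(1)$. The change of $\xi_0$ is $(1-\kappa)t^--t^+$ and is bounded. Hence $t^+-t^-=O(1)$, and throughout the sweep

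$$a=s\,b(r)+\lambda X_1+O(\kappa),\qquad\lambda=1+\frac{\chi}{d+1}\in[-O(\kappa),\,1+O(\kappa)]. \tag{12}$$

At the point of type $l\ge1$, and at the upper point preceding it, we therefore have

$$a=X_l+s\,b^l(r)+O(\kappa). \tag{13}$$

It follows that $\frac12\le m_k\le3$, so $\kappa\le m_k/t_k\le\frac12$. Every coordinate of $a$ is reset once in each round, so the errors do not accumulate. This completes the induction.

All coordinates of $s\,b^l(r)$ are at most $1/20$ in absolute value. Thus, for $l\ge2$, the value of $\beta_l$ is within $1/5$ of $1$ at points of type $l$, and within $1/5$ of $0$ at all other lower points. Also $\chi\le-1$ at points of type at least $2$, and

$$\varphi_0-\varphi_1=-\frac{2\chi}{3d}+\gamma\chi^2. \tag{14}$$

For small $\gamma$ it follows that $\varphi=\varphi_l$ at each point of type $l$. Moreover, for $l\ge2$, the difference $\varphi-\varphi_l$ is bounded below by a positive constant at lower points of other types.

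*The norming forms.* At the points of a sweep other than its last, put

$$\theta_k=\frac{2(\delta-\omega)}{(d+1)\kappa t_k}=O(\mu).$$

Elsewhere put $\theta_k=0$. At a lower point of type $l$, and at an upper point, define respectively

$$\bar u_k=h-\langle\nabla\varphi_l(a^k),a(\cdot)\rangle+\theta_k\sum_ia_i(\cdot),\qquad\bar u_k=h'+2\gamma\langle a^k,a(\cdot)\rangle-\theta_k\sum_ia_i(\cdot).$$

The coefficients have sum $1$. For $\gamma=\theta_k=0$, the coefficient vector of $3d\,\bar u_k$ is:

| Point | Coefficients |
|---|---|
| upper | $(2,1,3,\dots,3)$ |
| type $0$ | $(1,2,3,\dots,3)$ |
| type $1$ | $(1+2d,0,1,\dots,1)$ |
| type $2$ | $(\frac52,\frac72,0,3,\dots,3)$ |
| type $l\ge3$ | $(1,2,3,\dots,3)+3e_{l-1}-3e_l$ |

For small $\gamma$ and $\mu$, the least coefficient stays at the same index. For type $l\ge1$ it remains exactly zero, since $Q_l$ does not involve $a_l$. Formula (10), with a change of sign at upper points, now gives a norming form $u_k$ for $v_k$. On $H$ it equals $\pm\bar u_k$ times a factor in $[1,1+O(\kappa)]$.

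We use the clock increment $\frac12$ on steps from points of type at least $1$, and $1$ on all other steps.

*Verification of (a) and (b).* Since $x_k$ is close to $\pm L\mathbf 1$, condition (b) holds and all pairs of opposite parity are far. Also $\|x_k\|\le2L$. For indices of equal parity, (11) gives

$$\pm\bar u_k(x_j-x_k)=G_{kj}+\omega(j-k)+\theta_k(\chi_j-\chi_k). \tag{15}$$

Here $G_{kj}=\gamma|a^j-a^k|^2$ for upper points. If $x_k$ has type $l$, then

$$G_{kj}=\varphi(a^j)-\varphi_l(a^j)+\gamma Q_l(a^j-a^k).$$

In all cases $G_{kj}\ge0$.

First let $j$ and $k$ belong to the same sweep. Two successive steps of a sweep return to the same surface, with $a$ changed by $O(\kappa)$. Their lengths therefore differ by $O(\kappa)$. If $k$ is not the last index of the sweep, it follows that

$$\chi_j-\chi_k=\tfrac12(d+1)\kappa t_k(j-k)+O\bigl(\kappa^2(j-k)^2\bigr).$$

The last two terms of (15) then add up to $\delta(j-k)+O(\delta\kappa(j-k)^2)$.

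On the other hand, $\chi$ increases by at least $L\kappa$ at each step, so $G_{kj}$ is at least a positive constant times $\kappa^2(j-k)^2$. Since $\delta/\kappa=\mu$ is small, this absorbs both the error and the normalizing factor. Thus $u_k(x_j-x_k)\ge\delta(j-k)$, and $T_k(x_j)\ge\tau_j$. Either $v_j=v_k$, or $x_j$ has type $1$ and $u_k(v_j)\ge\frac12$. In both cases $T_k(y_j)\ge\tau_{j+1}$, so the pair is near.

If $k$ is the last index of the sweep, then $j\le k-2$. We have $u_k(x_j-x_k)\ge-\delta(k-j)$ and $u_k(v_j)\ge0$. Both $T_k(x_j)$ and $T_k(y_j)$ are at least $\tau_k-\frac12(k-j)\ge\tau_{j+1}$. This pair is also near.

Now let $j\ne k$ have equal parity and not belong to the same sweep. We claim that there is $c_1>0$, independent of $A$, such that

$$G_{kj}\ge c_1s^2\qquad\text{or}\qquad|j-k|\ge c_1Z/\kappa. \tag{16}$$

Suppose that $G_{kj}<c_1s^2$. We take $c_1$ small and $A$ large, so that errors of size $O(\kappa+s^2+\sqrt{c_1}\,s)$ are less than $s/2$. There are three cases.

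1. If $x_k$ has type $l\ge2$, then $x_j$ has the same type. By (13), the corresponding vectors $b^l$ agree outside coordinate $l$.
2. If $x_k$ has type $1$, then (14) gives $\chi_j=O(\kappa+s^2)$. So $x_j$ is near the end of a sweep. By (12), the vectors $b$ agree outside coordinate $1$.
3. If $x_k$ is upper or has type $0$, then $a^j-a^k=O(\sqrt{c_1}\,s)$. One possibility is that both points satisfy (13) with the same $l\ge2$ and the same vector $b^l$. Otherwise both lie in sweeps. Then (12) gives nearly equal values of $\lambda$, and hence equal vectors $b$.

In every case the two rounds are distinct and congruent modulo $Z$, and the points occupy nearly the same position in their rounds. Between them, $\lambda$ advances during sweeps by a total of at least $Z/2$. Each step advances it by $O(\kappa)$. This proves (16).

Whenever $\theta_k\ne0$, the quantity $G_{kj}$ dominates a positive multiple of $|a^j-a^k|^2$. Therefore (15) is always at least

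$$\tfrac12G_{kj}-C_1\mu^2+\omega(j-k),$$

with $C_1$ independent of $A$. The first alternative in (16) gives $G_{kj}\ge c_1A^2\mu^2$. The second gives $\omega|j-k|\ge c_1A\mu^2$. For large $A$, either alternative shows that (15) is at least $5\mu^2-2\omega(k-j)_+$. The normalizing factor lies in $[1,2]$ and $\omega\le\delta/8$, so the pair is far.

The lemma applies with $R=2L$. Since $\mu^2=6LK/\rho$, Theorem 3 is proved. ∎

**5. Proof of Theorem 1.** If $M=\rho^{n/2}$, the upper estimate is the first assertion of Theorem 2. Otherwise $I\le3M\le3\rho M^{1-2/n}$, and the second assertion applies.

For the lower estimate, first apply the lemma with

$$x_k=(-1)^k(1-k\delta)e_1,\qquad N=K=\lfloor1/(20\delta)\rfloor,\qquad\tau_k=k-1,$$

taking $u_k=v_k$ and $R=1$. Let $H$ be the hyperplane on which the last coordinate vanishes. For either norm, (b) and (c) hold, pairs of opposite parity are far, and pairs of equal parity are near. The iterates with $k\le K/2$ are unfinished, so $N(\rho,\varepsilon)\ge c\rho$. This settles the case $n=2$ and the case $M<(2/c_n)^{n/2}$.

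In the remaining case put $K=\lceil\rho M^{-2/n}\rceil$. Then $K\le2\rho M^{-2/n}\le c_n\rho$. Theorem 3 supplies at least $(c_n/2)^{n/2}KM$ iterates at distance greater than $\delta$ from the minimizers. Those with $k\le KM$ satisfy $g_k>\varepsilon g_1$. Since $KM\ge\rho M^{1-2/n}$, this proves (2). ∎

**Remark 1.** The examples can be put in the form $\|y-\sum\alpha_ky_k\|$ considered in (¹). Write $\Delta$ as the supremum of affine functions $\ell_i$ with bounded coefficients. Choose $C$ so that every $\ell_i+C$ is nonnegative on the initial sublevel set. The function $\sup_i|\ell_i+C|$ equals $\Delta+C$ on that set and is no smaller elsewhere, so it has the same trajectory. For the cube the family $\ell_i$ is finite, and the example is a discrete Chebyshev approximation problem.

**Remark 2.** Taking $K=1$ in Theorem 3 and using Theorem 2, we obtain for the Euclidean ball

$$(c\rho/n)^{n/2}\le N(\rho,0)\le4\pi(8\rho)^{n/2},\qquad n\ge3,\quad\rho\ge n/c,$$

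with an absolute constant $c$. Without the line search, $O(\rho^2)$ steps suffice in every dimension. The exact dependence of the constants in (2) on $n$ is not determined here.
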